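# A Short Proof of the Size Controllability Criterion for Heteroskedasticity Robust Test Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pötscher and Preinerstorfer (2026) characterize the regression designs in which a heteroskedasticity robust test of one restriction admits a size-controlling critical value. They also describe the smallest such value and a range of levels that can be attained exactly. We give a short, self-contained proof of their entire theorem. It rests on one fact: the probability that a Gaussian quadratic form is nonnegative depends continuously on the form, as long as the form is not zero. A separate argument shows that their condition is also sufficient for size control when several restrictions are tested.

## 1 Introduction

Robust standard errors in the tradition of Eicker (1963) and White (1980), including the variants of MacKinnon and White (1985), have an asymptotic justification. For a given design, it is not clear that any finite critical value keeps the null rejection probability below a prescribed level under all forms of heteroskedasticity. Pötscher and Preinerstorfer (2025) gave a sufficient condition for such a value to exist, and a weaker necessary one. For a single restriction, Pötscher and Preinerstorfer (2026, Theorem 2.2) closed the gap. Under a nondegeneracy assumption, size control is possible exactly when

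> *every observation that enters the estimate of the tested contrast has leverage less than one.*

Their proof passes through five lemmata and a theorem on groupwise heteroskedasticity. It draws on three earlier bodies of results:

1. the general theory of size control in Pötscher and Preinerstorfer (2018, Section 5), which is built on a collection of subspaces attached to singular limits of covariance matrices;
2. the determination of that collection for heteroskedasticity models in Pötscher and Preinerstorfer (2025, Appendix B);
3. the results on concentration spaces in Preinerstorfer and Pötscher (2016, Section 5).

The proof in this note uses none of these results. We write each null rejection probability as the probability that a quadratic form is nonnegative. Every limit needed for the theorem is then justified by checking that a matrix is not zero. The analytic tools are dominated convergence, compactness, and the intermediate value theorem.

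Several of the underlying ideas are due to others. Quadratic forms are used to compute the distribution of robust statistics in Chu et al. (2021), Hansen (2021), and Pötscher and Preinerstorfer (2025). Concentrating the variance on one observation is the device of Preinerstorfer and Pötscher (2016), and normalized limits of covariance matrices are central to Pötscher and Preinerstorfer (2018). That certain coordinates can be discarded is the key observation of Pötscher and Preinerstorfer (2026). The elementary bound (8) below also appears in Rubin-Delanchy and Jones (2026).

A further close result is that of Hansen (2025), who bounds the coverage of jackknife confidence intervals under normality by means of the Cauchy distribution. Such a bound is another route to the existence of a valid critical value. By itself it does not show that a level can be attained exactly. The argument given here yields existence and exact attainment together.

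## 2 Results on size controllability

### 2.1 Framework

We largely adopt the notation of Pötscher and Preinerstorfer (2026). Let
$$\mathbf Y=X\beta+\mathbf U,\qquad \mathbf U\sim N(0,\sigma^2\Sigma),$$
where $X$ is a fixed $n\times k$ matrix of rank $k$, $1\le k<n$, $\beta\in\mathbb R^k$, and $0<\sigma^2<\infty$. The matrix $\Sigma$ ranges over
$$\mathfrak C_{Het}=\Big\{\operatorname{diag}(\tau_1^2,\dots,\tau_n^2):\ \tau_i>0\text{ for all }i,\ \sum_{i=1}^n\tau_i^2=1\Big\}.$$
We write $P_{\mu,\sigma^2\Sigma}$ for the law of $\mathbf Y$ when $X\beta=\mu$.

The null hypothesis is $R\beta=r$, for a nonzero $1\times k$ vector $R$ and a real number $r$. With $e_1,\dots,e_n$ the standard basis of $\mathbb R^n$, put
$$\mathfrak M_0=\{X\beta:R\beta=r\},\qquad \mathfrak M_0^{lin}=\{X\beta:R\beta=0\},\qquad I_1=\{i:e_i\notin\mathfrak M_0^{lin}\}.$$
Finally, let
$$H=(h_{ij})=X(X'X)^{-1}X',\qquad v=(v_1,\dots,v_n)'=X(X'X)^{-1}R'.$$
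Since $v'X=R$, we have $v\ne0$ and $\mathfrak M_0^{lin}=\operatorname{span}(X)\cap v^\perp$. Since $1-h_{ii}=\|(I-H)e_i\|^2$, we have $h_{ii}\le1$, with equality exactly when $e_i\in\operatorname{span}(X)$.

### 2.2 Test statistics, size controllability, and the idea of the proof

Let $\hat\beta(y)=(X'X)^{-1}X'y$ and $\hat u(y)=(I-H)y$. Fix weights $d_1,\dots,d_n>0$, for example those of HC0–HC4. The robust variance estimator and the test statistic are
$$\hat\Omega_{Het}(y)=\sum_{i=1}^n d_iv_i^2\hat u_i^2(y),\qquad T_{Het}(y)=\frac{(R\hat\beta(y)-r)^2}{\hat\Omega_{Het}(y)},\tag{1}$$
with $T_{Het}(y)=0$ when the denominator vanishes. The following is Assumption 1 of Pötscher and Preinerstorfer (2026), expressed through leverages. Without it, $T_{Het}$ is identically zero.

**Assumption 1.** There is an index $i$ with $v_i\neq0$ and $h_{ii}<1$.

The size of the test with critical value $C\in\mathbb R$ is
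$$s(C)=\sup_{\mu_0\in\mathfrak M_0}\ \sup_{0<\sigma^2<\infty}\ \sup_{\Sigma\in\mathfrak C_{Het}}P_{\mu_0,\sigma^2\Sigma}(T_{Het}\ge C).$$
The condition described in the Introduction reads
$$h_{ii}<1\quad\text{for every } i\text{ with } v_i\neq0.\tag{2}$$
An equivalent form is that $e_i\notin\operatorname{span}(X)$ for every $i\in I_1$. Indeed, by Section 2.1, both say that no index $i$ has $e_i\in\operatorname{span}(X)$ and $v_i\ne0$.

For $\mu_0\in\mathfrak M_0$ define
$$C^*=\max_{i\in I_1}T_{Het}(\mu_0+e_i),\qquad \alpha^*=\sup_{C>C^*}\ \sup_{\Sigma\in\mathfrak C_{Het}}P_{\mu_0,\Sigma}(T_{Het}\ge C).\tag{3}$$

**Theorem 2.1** (Pötscher and Preinerstorfer, 2026, Theorem 2.2). *Let Assumption 1 hold. Then $C^*$ and $\alpha^*$ do not depend on $\mu_0$, and the following are true.*

1. *Under (2), every $\alpha\in(0,1)$ admits a real $C(\alpha)$ with $s(C(\alpha))\le\alpha$. Moreover $\alpha^*>0$, and if $\alpha\in(0,\alpha^*]\cap(0,1)$, then $C(\alpha)$ can be chosen with $s(C(\alpha))=\alpha$.*
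2. *Under (2), the set $\{C:s(C)\le\alpha\}$ has a least element $C_\Diamond(\alpha)$ for every $\alpha\in(0,1)$. If $\{C:s(C)=\alpha\}$ is nonempty, then $C_\Diamond(\alpha)$ is its least element too.*
3. *Under (2), if $C<C^*$, then $\sup_{\Sigma\in\mathfrak C_{Het}}P_{\mu_0,\sigma^2\Sigma}(T_{Het}\ge C)=1$ for all $\mu_0\in\mathfrak M_0$ and $\sigma^2\in(0,\infty)$. In particular, $s(C)\le\alpha<1$ forces $C\ge C^*$.*
4. *If (2) fails, then $\sup_{\Sigma\in\mathfrak C_{Het}}P_{\mu_0,\sigma^2\Sigma}(T_{Het}\ge C)=1$ for all real $C$, all $\mu_0\in\mathfrak M_0$, and all $\sigma^2\in(0,\infty)$.*

The proof is in Appendices A and B. To see the idea, let
$$A=(a_{ij})=(I-H)\operatorname{diag}(d_1v_1^2,\dots,d_nv_n^2)(I-H),\qquad J=\{i:a_{ii}>0\}.\tag{4}$$
Under the null, and up to an event of probability zero, the test rejects when $\mathbf U'(vv'-CA)\mathbf U\ge0$. The diagonal of $vv'-CA$ governs what happens.

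If some diagonal entry is positive, concentrating the variance on that coordinate drives the rejection probability to one. If instead (2) holds and $C>C^*$, the coordinates outside $J$ do not appear in the form, and the diagonal entries indexed by $J$ are negative. No allocation of unit total variance to $J$, even a singular one, can then make the form vanish. The size is therefore the maximum of a jointly continuous function over a compact set.

The next result is a supplement and is not used in proving Theorem 2.1. Let $R$ be $q\times k$ of rank $q$, let $r\in\mathbb R^q$, and let $v_i\in\mathbb R^q$ be the $i$-th column of $R(X'X)^{-1}X'$. In place of (1), put
$$\hat\Omega_{Het}=\sum_{i=1}^n d_i\hat u_i^2v_iv_i',\qquad T_{Het}=(R\hat\beta-r)'\hat\Omega_{Het}^{-1}(R\hat\beta-r),$$
with $T_{Het}=0$ when $\hat\Omega_{Het}$ is singular. The size $s$ and condition (2) are defined as before.

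**Theorem 2.2.** *Let $q\ge1$ and $\alpha\in(0,1)$. If (2) holds, then $s(C(\alpha))\le\alpha$ for*
$$C(\alpha)=\frac{n^2}{\alpha^2}\sum_{i:\,v_i\ne0}\frac1{d_i(1-h_{ii})^2}.\tag{5}$$

**Remark 2.1.** Suppose the vectors $v_i$ with $h_{ii}<1$ span $\mathbb R^q$, which is the form Assumption 1 takes for general $q$. Proposition 5.7(b) of Pötscher and Preinerstorfer (2025) then states that $s\equiv1$ whenever (2) fails. Together with Theorem 2.2, this shows that (2) characterizes size controllability for every $q$. Remark 5.8 of that paper conjectured that (2) is not sufficient. Pötscher and Preinerstorfer (2026) disproved the conjecture for $q=1$ and left $q>1$ open. The value (5) is conservative, and for $q>1$ we make no claim about exact attainment of a level.

## 3 Conclusion

For one restriction, under Assumption 1 and condition (2), the size equals one to the left of $C^*$. On $[C^*,\infty)$ it is continuous and nonincreasing, starts at $\alpha^*>0$, and tends to zero. Parts 1–3 of Theorem 2.1 can be read off from this description. Both the description and Part 4 follow from a single continuity property of Gaussian quadratic forms.

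## Appendix A: Auxiliary results

Let $\mathbf z\sim N(0,I_n)$. For a symmetric $n\times n$ matrix $S$, put
$$p(S)=\Pr(\mathbf z'S\mathbf z\ge0).$$
Multiplying $S$ by a positive number does not change $p(S)$.

**Lemma A.1.** *If $S\ne0$, then $\Pr(\mathbf z'S\mathbf z=0)=0$, and $p$ is continuous at $S$.*

**Proof:** By orthogonal diagonalization, $\mathbf z'S\mathbf z$ has the law of $\sum_j\lambda_j\mathbf z_j^2$ with $\lambda_1\neq0$. Given $\mathbf z_2,\dots,\mathbf z_n$, this sum vanishes for at most two values of $\mathbf z_1$, which proves the first claim. If $S_m\to S$, then $\mathbf 1\{z'S_mz\ge0\}\to\mathbf 1\{z'Sz\ge0\}$ whenever $z'Sz\ne0$. Dominated convergence gives $p(S_m)\to p(S)$. ∎

For $\tau\in\mathbb R^n$ and $C\in\mathbb R$, write
$$D_\tau=\operatorname{diag}(\tau_1,\dots,\tau_n),\qquad S(\tau,C)=D_\tau(vv'-CA)D_\tau.$$
By (4), $A$ is nonnegative definite and vanishes on $\operatorname{span}(X)$. In particular, $Av=0$.

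**Lemma A.2.** *Let Assumption 1 hold.*

1. *For all $\mu_0\in\mathfrak M_0$, $\sigma^2\in(0,\infty)$, and $C\in\mathbb R$,*
$$\sup_{\Sigma\in\mathfrak C_{Het}}P_{\mu_0,\sigma^2\Sigma}(T_{Het}\ge C)=\sup_{\tau\in(0,\infty)^n}p(S(\tau,C))=s(C).\tag{6}$$
2. *The set $J$ is nonempty, and*
$$C^*=\max_{i\in J}\,v_i^2/a_{ii}>0.\tag{7}$$
3. *If (2) holds, then $v_i=0$ and $Ae_i=0$ for all $i\notin J$. If (2) fails, then $a_{ii}=0$ and $v_i\ne0$ for some $i$.*

**Proof:** For $y=\mu_0+u$ we have $R\hat\beta(y)-r=v'u$ and $\hat\Omega_{Het}(y)=u'Au$. Taking $u=e_i$ and keeping only the $i$-th term of the sum in (1) gives
$$a_{ii}\ge d_iv_i^2(1-h_{ii})^2.\tag{8}$$
By Assumption 1, $J$ therefore contains an index with $v_i\ne0$. In particular, $A\neq0$.

1\. Let $\Sigma=D_\tau^2$ with $\tau\in(0,\infty)^n$ and $\|\tau\|=1$, and write $\mathbf U=\sigma D_\tau\mathbf z$. Since $D_\tau AD_\tau\ne0$, Lemma A.1 gives $\mathbf U'A\mathbf U>0$ almost surely. Clearing the denominator of $T_{Het}$ shows that the rejection probability is $p(S(\tau,C))$. This does not involve $\mu_0$ or $\sigma^2$, and it is unchanged when $\tau$ is rescaled. Hence (6) holds.

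2\. The value $T_{Het}(\mu_0+e_i)$ is $v_i^2/a_{ii}$ for $i\in J$ and zero otherwise. Also $J\subseteq I_1$, because $A$ vanishes on $\mathfrak M_0^{lin}$. This gives (7).

3\. Let (2) hold and $a_{ii}=0$. Then $v_i=0$ by (8), and $Ae_i=0$ because $A$ is nonnegative definite. If (2) fails, some $i$ has $v_i\neq0$ and $e_i\in\operatorname{span}(X)$, so that $a_{ii}=0$. ∎

## Appendix B: Proof of Theorem 2.1

By (6) and (7), neither $C^*$ nor $\alpha^*=\sup_{C>C^*}s(C)$ depends on $\mu_0$. Each of the first three steps applies Lemma A.1 to a nonzero matrix.

**Step 1: Parts 3 and 4.** In both cases there is an index $i$ with $v_i^2-Ca_{ii}>0$, by Parts 2 and 3 of Lemma A.2, respectively. Thus $S(e_i,C)$ is a positive multiple of $e_ie_i'$. As $\tau\to e_i$ within $(0,\infty)^n$, Lemma A.1 gives
$$p(S(\tau,C))\to p(e_ie_i')=1.$$
Both parts now follow from (6).

**Step 2: $s$ is nonincreasing, and $s(C^*)=\alpha^*>0$.** Fix $\tau\in(0,\infty)^n$. Since $Av=0$, the form $z'S(\tau,C)z$ takes the value $\|v\|^4>0$ at $z=D_\tau^{-1}v$, for every $C$. So it is nonzero, and positive on a nonempty open set. The function $C\mapsto p(S(\tau,C))$ is therefore continuous and positive. It is nonincreasing because $A$ is nonnegative definite. Hence $s$ is nonincreasing, and interchanging suprema gives
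$$\alpha^*=\sup_{\tau\in(0,\infty)^n}\ \sup_{C>C^*}p(S(\tau,C))=\sup_{\tau\in(0,\infty)^n}p(S(\tau,C^*))=s(C^*)>0.$$
In particular, $s$ is right-continuous at $C^*$.

**Step 3: Under (2), $s$ is continuous on $(C^*,\infty)$ and tends to zero at infinity.** Consider the nonempty compact set
$$K=\{\tau\in[0,\infty)^n:\ \|\tau\|=1,\ \tau_i=0\text{ for }i\notin J\}.$$
For $\tau\in K$ and $0\le t<1/C^*$, the matrix $D_\tau(tvv'-A)D_\tau$ is nonzero, since by (7) its trace is
$$\sum_{i\in J}\tau_i^2(tv_i^2-a_{ii})<0.$$
By Lemma A.1, $p(D_\tau(tvv'-A)D_\tau)$ is jointly continuous in $(\tau,t)$, and hence uniformly continuous on $K\times[0,t_0]$ for each $t_0<1/C^*$. It follows that
$$g(t)=\max_{\tau\in K}\,p\big(D_\tau(tvv'-A)D_\tau\big)$$
is continuous on $[0,1/C^*)$. At $t=0$ the matrices are nonzero and nonpositive definite, so $g(0)=0$, again by Lemma A.1.

By Part 3 of Lemma A.2, $S(\tau,C)$ does not depend on the coordinates $\tau_i$ with $i\notin J$. Setting them to zero and rescaling turns the supremum over $\tau$ in (6) into one over $\{\tau\in K:\tau_i>0\text{ for all }i\in J\}$, which is dense in $K$. Dividing $S(\tau,C)$ by $C$, we obtain
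$$s(C)=g(1/C)\qquad\text{for all }C>C^*.$$
This proves the claim.

**Step 4: Parts 1 and 2.** By Steps 2 and 3, $s$ is continuous on $[C^*,\infty)$, starts at $\alpha^*>0$, and tends to zero. It therefore takes every value in $(0,\alpha^*]$, which proves Part 1.

For $\alpha\in(0,1)$, the set $\{C:s(C)\le\alpha\}$ is nonempty. It lies in $[C^*,\infty)$ by Part 3, and it is closed by continuity. So it has a least element $C_\Diamond(\alpha)$. If $s(C)=\alpha$, then $C_\Diamond(\alpha)\le C$, and
$$\alpha=s(C)\le s(C_\Diamond(\alpha))\le\alpha.$$
This proves Part 2. ∎

## Appendix C: Proof of Theorem 2.2

Fix a null distribution. Write $u_i$ for the errors and $\hat u_i$ for the residuals. Put $N=\{i:v_i\ne0\}$, which is nonempty, and $\varepsilon=\alpha/n<1/2$. For $i\in N$ we have $h_{ii}<1$, so almost surely
$$\frac{\hat u_i}{(1-h_{ii})u_i}=1-\xi_i,\qquad \xi_i=\frac{\sum_{j\ne i}h_{ij}u_j}{(1-h_{ii})u_i}.$$
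As a ratio of independent centered normal variables, $\xi_i$ is either zero or Cauchy with some scale $\rho>0$. In the latter case its density satisfies
$$\frac{\rho}{\pi(\rho^2+x^2)}\le\frac1{2\pi|x|}.$$
In both cases $\Pr(|1-\xi_i|\le\varepsilon)\le\varepsilon/(\pi(1-\varepsilon))\le\varepsilon$. With probability at least $1-\alpha$, therefore, $|\hat u_i|>\varepsilon(1-h_{ii})|u_i|$ for all $i\in N$. On this event,
$$W:=\sum_{i\in N}\frac{u_i^2}{d_i\hat u_i^2}<C(\alpha).$$

It remains to show that $T_{Het}\le W$ on the same event. This is clear if $\hat\Omega_{Het}$ is singular. Otherwise let $w=\hat\Omega_{Het}^{-1}\sum_{i\in N}v_iu_i$, so that
$$T_{Het}=\sum_{i\in N}(w'v_i)u_i=w'\hat\Omega_{Het}w.$$
The Cauchy–Schwarz inequality gives
$$T_{Het}^2\le\Big(\sum_{i\in N}d_i\hat u_i^2(w'v_i)^2\Big)W=T_{Het}\,W,$$
and hence $T_{Het}\le W$. ∎
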